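\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\xd}{\tilde{x}}
\newcommand{\ud}{\tilde{u}}
\newcommand{\lx}{\ell_x}
\newcommand{\lu}{\ell_u}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}

\begin{document}

\title{Certifying Inner Approximations of Steady-State Security Regions by Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the certificate of Nguyen, Dvijotham and Turitsyn for convex inner approximations of steady-state security sets. The nonlinear residual is taken as the unknown, so that solvability and feasibility follow from one identity. To find the residual, we approximate its equation by a polynomial system and add a high odd power of each variable. The new system has a real solution because real matrices of odd order have real eigenvalues. No fixed point theorem is assumed, and no homology, degree, triangulation or integral is used. The certificate is obtained at full strength, with arbitrary valid bounds on the nonlinearity and non-strict inequalities, and the polytope of admissible states need not be bounded.
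\end{abstract}

\section{Introduction}\label{sec:intro}
A power system can serve a pattern of injections only if the AC power flow equations have a solution within the operating limits. Such patterns form the steady-state security set. The set is in general non-convex, so an operator facing uncertain loads and renewable generation benefits from a simple subset whose every point is known to be secure. The guarantee attached to such a subset is an existence theorem for a nonlinear system.

The study of security regions goes back to \cite{schweppe,wu}, and explicit solvability conditions for distribution networks were later derived from contraction estimates \cite{bolognani,wang}. Nguyen, Dvijotham and Turitsyn \cite{ndt} found a certificate for general networks that requires bounds only on the values of the nonlinear terms. They show that a polytope of states is mapped into itself, and quote Brouwer's theorem from algebraic topology \cite{spanier}. Subsequent convex restrictions \cite{lee,slotine,robust,christianen} and solvability conditions \cite{khan} quote the same theorem. Thacker \cite[Lemma~1]{thacker} recently proved a related box test by contraction. That argument also gives uniqueness, but it uses a strict inequality and a majorant that controls derivatives, so it does not cover the result of \cite{ndt}.

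In this work, we prove the whole certificate, including the existence step, from polynomial approximation and linear algebra. Two ideas are involved. The first is to solve for the residual rather than for the state. The residual ranges over a box, and every constrained quantity is an affine function of it. The second is to replace a fixed point equation $z=g(z)$ by
\begin{equation}\label{eq:odd}
 z_i+\varepsilon\,(z_i/2)^d=G_i(z),\qquad i=1,\dots,m,
\end{equation}
where $G$ is a polynomial approximation of $g$ and $d$ is large and odd. The added term is small where the fixed point is sought. Algebraically it is the leading term, and it turns \eqref{eq:odd} into an eigenvalue problem of odd order $d^m$.

The algebra behind the second idea is classical. Real solvability of odd-degree systems was proved algebraically by Behrend \cite{behrend}. It underlies algebraic treatments of the Borsuk--Ulam theorem, and hence of Brouwer's \cite{knebusch,pfister,sjogren}, which are the closest precedents for our argument. Real points of finite-dimensional algebras are studied in \cite{storch}. Solving polynomial systems through multiplication matrices is a textbook method \cite{cox}, and the kernel-and-range argument that we use is Derksen's \cite{derksen}. Our contribution is the direct route from this algebra to the certificate through \eqref{eq:odd}, which we have not seen elsewhere. The complete proof is in Appendix~\ref{app:proof}.

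\section{Notation and the power flow model}\label{sec:notation}
Inequalities between vectors hold componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the vector of ones. A \emph{box} is a product of nonempty compact intervals, some of which may be points. We write $\pm y\le a^\pm$ for $-a^-\le y\le a^+$. For a matrix $K$, let $K^\pm_{ij}=\max\{\pm K_{ij},0\}$. Since $Ky=K^+y+K^-(-y)$,
\begin{equation}\label{eq:rule}
 \pm y\le a^\pm\quad\Longrightarrow\quad \pm Ky\le K^+a^\pm+K^-a^\mp .
\end{equation}

We use the Weierstrass approximation theorem in the following form: a continuous map from a cube in $\Real^m$ to $\Real^m$ is a uniform limit of polynomial maps.\footnote{We recall Bernstein's proof. For $y\in[0,1]^m$, let $S_1,\dots,S_m$ be independent binomial variables with parameters $(N,y_i)$. Then $\mathbb E\,g(S/N)$ is a polynomial in $y$. By Chebyshev's inequality, $\|S/N-y\|>\eta$ has probability at most $m/(4N\eta^2)$. As $g$ is bounded and uniformly continuous, these polynomials converge uniformly to $g$.}

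Consider a network with bus admittance matrix $Y$. Bus $k$ has voltage $\exp(\rho_k+j\theta_k)$, of magnitude $V_k=\exp\rho_k$, and injection $p_k+jq_k$. The power flow equations are
\begin{equation}\label{eq:pf}
 \frac{p_k-jq_k}{V_k^2}=\sum_l Y_{kl}\,\mathrm e^{\rho_l-\rho_k+j(\theta_l-\theta_k)} .
\end{equation}
An input is \emph{secure} if \eqref{eq:pf} has a solution that respects the operating limits. As in \cite{ndt}, we first treat a general class of equations, and return to \eqref{eq:pf} in Section~\ref{sec:security}.

\section{A certificate for input-affine systems}\label{sec:main}
Let $f:\Real^n\to\Real^m$ be continuous, and differentiable at a base point $x^\star$ with derivative $L$. For a deviation $\ud=u-u^\star$ of the input from its base value, we seek a state $x$ such that
\begin{align}
 Mf(x)&=Mf(x^\star)+R\ud,\label{eq:system}\\
 h(x)&:=Tf(x)\le0 .\label{eq:h}
\end{align}
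Here $M$, $R$ and $T$ are real matrices, and the $n\times n$ Jacobian $J_\star=ML$ is assumed invertible. We put $h_\star=h(x^\star)$ and define the residual
\begin{equation}\label{eq:res}
 \delta_2f(x)=f(x)-f(x^\star)-L(x-x^\star).
\end{equation}

Fix any matrix $A$ with $n$ columns. Pairs of nonnegative vectors $\lx=(\lx^-,\lx^+)$ and $\lu=(\lu^-,\lu^+)$ determine an admissibility polytope, an input box and a residual box:
\begin{align*}
 \Acal(\lx)&=\{\xd:\ \pm A\xd\le\lx^\pm\},\\
 \Ucal(\lu)&=\{\ud:\ \pm\ud\le\lu^\pm\},\\
 \Ncal(\lx)&=\{z:\ \pm z\le\delta_2f^\pm(\lx)\}.
\end{align*}
The vectors $\delta_2f^\pm(\lx)\in\Real^m$ are any bounds for which
\begin{equation}\label{eq:valid}
 x-x^\star\in\Acal(\lx)\quad\Longrightarrow\quad\delta_2f(x)\in\Ncal(\lx).
\end{equation}
Taking $x=x^\star$ shows that $0\in\Ncal(\lx)$. Linear operating limits are written as $x-x^\star\in\Acal(\lx^{\max})$.

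If the value $z$ of the residual were known, \eqref{eq:system} would be a linear equation with solution
\begin{equation}\label{eq:X}
 X(\ud,z)=x^\star+J_\star^{-1}(R\ud-Mz).
\end{equation}
We therefore look for $z\in\Ncal(\lx)$ with $z=\delta_2f(X(\ud,z))$. In \cite{ndt} the same two maps are composed in the opposite order. Exchanging the order is a standard device, and here it replaces the polytope by a box. What we need is then the following case of Brouwer's theorem, which we prove by means of \eqref{eq:odd}.

\begin{theorem}[Fixed point in a box]\label{th:box}
Every continuous map of a box into itself has a fixed point.
\end{theorem}

The certificate is expressed through the matrices
\begin{align*}
 B&=AJ_\star^{-1}R, & C&=-AJ_\star^{-1}M,\\
 D&=TLJ_\star^{-1}R, & E&=T-TLJ_\star^{-1}M,
\end{align*}
and the vectors
\begin{equation}\label{eq:tau}
 \tau^\pm(\lx)=C^+\delta_2f^\pm(\lx)+C^-\delta_2f^\mp(\lx).
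\end{equation}

\begin{theorem}[Certificate of Nguyen, Dvijotham and Turitsyn]\label{th:main}
Assume \eqref{eq:valid}.

(a) If $\pm B\ud\le\lx^\pm-\tau^\pm(\lx)$, then \eqref{eq:system} has a solution with $x-x^\star\in\Acal(\lx)$.

(b) Suppose that
\begin{subequations}\label{eq:cert}
\begin{align}
 &B^+\lu^\pm+B^-\lu^\mp+\tau^\pm(\lx)\le\lx^\pm,\label{eq:c1}\\
 &\lx\le\lx^{\max},\label{eq:c2}\\
 &h_\star+D^+\lu^++D^-\lu^-\nonumber\\
 &\qquad+E^+\delta_2f^+(\lx)+E^-\delta_2f^-(\lx)\le0.\label{eq:c3}
\end{align}
\end{subequations}
Then for every $\ud\in\Ucal(\lu)$, equation \eqref{eq:system} has a solution with $x-x^\star\in\Acal(\lx)\subseteq\Acal(\lx^{\max})$ and $h(x)\le0$.

(c) If $\|\delta_2f^\pm(\lx)\|=o(\|\lx\|)$ as $\lx\to0$, then $\tau^\pm(\lx)\le\lx^\pm/2$ for $\lx^\pm=t\mathbf 1$ and all sufficiently small $t>0$.
\end{theorem}

\begin{remark}
Parts (a) and (c) give the solvability theorem of \cite[Appendix~A]{ndt}, where the hypothesis of (a) is written as $J_\star^{-1}R\ud\in\Acal(\lx-\tau(\lx))$. Conditions \eqref{eq:cert} are the constraints of the central optimization problem of \cite[Section~III]{ndt}. Thus (b) says that each feasible point of that problem yields an inner approximation, whatever the objective. Applying Brouwer's theorem to $\Acal(\lx)$ requires this set to be bounded, that is, $A$ to have rank $n$. Theorem~\ref{th:main} has no such requirement.
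\end{remark}

\section{Application to steady-state security}\label{sec:security}
We use the admittance representation of \cite{ndt}. The state $x$ consists of $\theta_k$ at the non-slack buses and $\rho_k$ at the load buses. The input $u$ consists of $p_k/V_k^2$ at the non-slack buses and $-q_k/V_k^2$ at the load buses. For a line $e=(k,l)$, let $\delta\rho_e$ and $\delta\theta_e$ be the deviations of $\rho_k-\rho_l$ and $\theta_k-\theta_l$ from their base values. Let $f$ list, for every line, the four products of $\cosh\delta\rho_e$ or $\sinh\delta\rho_e$ with $\cos\delta\theta_e$ or $\sin\delta\theta_e$. The corresponding real and imaginary parts of \eqref{eq:pf} then have the form \eqref{eq:system}, and Theorem~\ref{th:main} certifies a box of nodal admittances.

When the powers $p,q$ are prescribed, the input is a function $u(V)$ of the unknown voltages. This case is handled by enlarging the box in which the fixed point is sought.

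\begin{corollary}[Prescribed power injections]
Let \eqref{eq:valid} and \eqref{eq:cert} hold, and suppose that $0<V^{\min}\le V(x)\le V^{\max}$ whenever $x-x^\star\in\Acal(\lx)$. If $u(V^{\min})$ and $u(V^{\max})$ lie in $u^\star+\Ucal(\lu)$, then the power flow equations with injections $p,q$ have a solution with $x-x^\star\in\Acal(\lx)$ and $h(x)\le0$.
\end{corollary}
\begin{proof}
For $(\ud,z)\in\Ucal(\lu)\times\Ncal(\lx)$, the state $x=X(\ud,z)$ satisfies $x-x^\star\in\Acal(\lx)$ by \eqref{eq:rule} and \eqref{eq:c1}. Each entry of $u(V)$ is monotone in a single $V_k$, so $u(V(x))-u^\star\in\Ucal(\lu)$. Hence
\[
 (\ud,z)\mapsto\bigl(u(V(x))-u^\star,\ \delta_2f(x)\bigr)
\]
maps this box continuously into itself. At a fixed point, identities \eqref{eq:key} and \eqref{eq:hx} of Appendix~\ref{app:proof} give \eqref{eq:system} and \eqref{eq:h} with $u=u(V(x))$.
\end{proof}

\section{Comparison with earlier proofs}\label{sec:compare}
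The certified regions are those of \cite{ndt}, so we compare arguments rather than numerical results. The proof in \cite{ndt} is brief because its difficult step is a citation. That step cannot be bypassed: Appendix~\ref{app:converse} shows that the certificate implies Brouwer's theorem in every dimension. A complete proof thus consists of a reduction and an existence argument, and we consider them in turn.

\subsection{The reduction}
In \cite{ndt} the reduction passes through a self-mapping criterion, an enclosure lemma, a solvability theorem, a corollary for input boxes and a feasibility lemma. Here it consists of the bound \eqref{eq:rule} and the identity \eqref{eq:key}, which is multiplied once by $M$ and once by $T$. The interval estimates are the same as in \cite{ndt}, so the saving in this part is modest.

\subsection{The existence argument}
The main saving lies here. The proof quoted in \cite{ndt} rests on homology \cite{spanier}, and each of the usual elementary substitutes needs constructions of its own.

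The analytic proofs \cite{milnor,rogers,lax} build a smooth retraction or vector field and then integrate a Jacobian determinant. The combinatorial proofs \cite{kkm,takeuchi,petri} have very few prerequisites, but they set up a discrete structure and analyze it by counting or path following. The algebraic route \cite{behrend,knebusch,pfister} first treats general homogeneous systems of odd degree, then deduces the Borsuk--Ulam theorem, and only then reaches fixed points.

Our argument belongs to the last family. It is shorter because we choose the leading terms of the system ourselves. With leading terms $z_i^d$, the count $d^m$ comes from dividing exponents by $d$ with remainder. B\'ezout's theorem, the Nullstellensatz, multiplicities and general position are not needed. Moreover, a solution of \eqref{eq:odd} is already an approximate fixed point, so no sphere or retraction intervenes.

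\section{Conclusion}
The security certificate of \cite{ndt} follows from polynomial approximation, a dimension count, and the existence of a real root of a polynomial of odd degree. Taking the residual as the unknown also removes the rank condition on $A$ and accommodates voltage-dependent inputs. The proof establishes existence only: matrices of order $d^m$ are far too large to serve as a power flow solver.

\appendices

\section{Validation of the certificate}\label{app:proof}

\subsection{Fixed point in a box}
We begin with the classical fact that makes \eqref{eq:odd} solvable.

\begin{lemma}\label{le:odd}
Let $d$ be odd, and let $P_1,\dots,P_m\in\Real[z_1,\dots,z_m]$ have total degree less than $d$. Then the system $z_i^d=P_i(z)$, $i=1,\dots,m$, has a real solution.
\end{lemma}
\begin{proof}
Put $Q_i=z_i^d-P_i$. Every exponent vector is uniquely of the form $\alpha+d\beta$ with $\alpha\in\{0,\dots,d-1\}^m$ and $\beta\in\mathbb Z_{\ge0}^m$. In multi-index notation,
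\[
 z^\alpha Q^\beta=z^{\alpha+d\beta}+\text{terms of lower total degree}.
\]
The products $z^\alpha Q^\beta$ thus arise from the monomials by a triangular transformation with unit diagonal, and form a basis of $\Real[z]$. Multiplication by $Q_i$ raises $\beta_i$ by one, so the products with $\beta\ne0$ span the ideal $I=\sum_iQ_i\Real[z]$. Hence $\Real[z]/I$ has odd dimension $d^m$. On this space, multiplication by $z_1,\dots,z_m$ defines commuting operators $Z_1,\dots,Z_m$ with $Q_i(Z_1,\dots,Z_m)=0$ for all $i$.

Among the odd-dimensional subspaces invariant under all these operators, choose $W$ of least dimension. Each $Z_i$ has a real eigenvalue $\lambda_i$ on $W$, since its characteristic polynomial there has odd degree. By commutativity, the kernel and the range of $(Z_i-\lambda_i)|_W$ are invariant under all the operators. Their dimensions add up to $\dim W$, so one of them has odd dimension and therefore equals $W$. It is not the range, because the kernel is nonzero. Thus each $Z_i$ acts on $W\ne0$ as the scalar $\lambda_i$, and $Q_i(\lambda_1,\dots,\lambda_m)=0$ for all $i$.
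\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:box}]
Let $g$ be the map. After rescaling, the box lies in $[-1,1]^m$. Extend $g$ continuously to $\Real^m$ by clipping each coordinate of the argument to its interval. The values of $g$ still lie in the box, and so does any fixed point. In particular, $\|g(z)\|\le1$ for all $z$.

Let $0<\varepsilon\le1$. Choose a polynomial map $G$ such that $\|G(z)-g(z)\|\le\varepsilon$ for $\|z\|\le3$. Let $\kappa\ge1$ bound its degree, and take $c$ with
\[
 \|G(z)\|\le c\,(\|z\|/2)^\kappa\qquad\text{for }\|z\|\ge3 .
\]
Choose an odd $d>\kappa$ with $\varepsilon(3/2)^{d-\kappa}>c$. Lemma~\ref{le:odd}, applied to $P_i=2^d(G_i-z_i)/\varepsilon$, gives a real solution $z$ of \eqref{eq:odd}. The two terms on the left of \eqref{eq:odd} have the same sign, so $r=\|z\|$ satisfies
\begin{equation}\label{eq:r}
 r+\varepsilon(r/2)^d=\|G(z)\| .
\end{equation}
If $r\ge3$, then $\varepsilon(r/2)^d>c(r/2)^\kappa\ge\|G(z)\|$, contrary to \eqref{eq:r}. Hence $r<3$, and \eqref{eq:r} gives $r\le\|G(z)\|\le1+\varepsilon\le2$. Now \eqref{eq:odd} yields $\|z-G(z)\|\le\varepsilon$, and so $\|z-g(z)\|\le2\varepsilon$.

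Since $\varepsilon$ was arbitrary, the minimum of the continuous function $\|z-g(z)\|$ on $[-2,2]^m$ is zero.
\end{proof}

\subsection{Solvability and feasibility}
\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) For $z\in\Ncal(\lx)$, relations \eqref{eq:rule}, \eqref{eq:X} and \eqref{eq:tau} give
\[
 \pm A\bigl(X(\ud,z)-x^\star\bigr)=\pm(B\ud+Cz)\le\pm B\ud+\tau^\pm(\lx)\le\lx^\pm .
\]
By \eqref{eq:valid}, the continuous map $z\mapsto\delta_2f(X(\ud,z))$ therefore sends the box $\Ncal(\lx)$ into itself. Let $z$ be a fixed point, and put $x=X(\ud,z)$. Then $x-x^\star\in\Acal(\lx)$, and \eqref{eq:res} becomes
\begin{equation}\label{eq:key}
 f(x)=f(x^\star)+LJ_\star^{-1}(R\ud-Mz)+z .
\end{equation}
Multiplying by $M$ and using $ML=J_\star$, we obtain \eqref{eq:system}.

(b) By \eqref{eq:rule} and \eqref{eq:c1}, every $\ud\in\Ucal(\lu)$ satisfies the hypothesis of (a). Take $x$ and $z$ as above. Multiplying \eqref{eq:key} by $T$, we obtain
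\begin{equation}\label{eq:hx}
 h(x)=h_\star+D\ud+Ez ,
\end{equation}
which is nonpositive by \eqref{eq:rule} and \eqref{eq:c3}. The inclusion $\Acal(\lx)\subseteq\Acal(\lx^{\max})$ follows from \eqref{eq:c2}.

(c) For $\lx^\pm=t\mathbf 1$, definition \eqref{eq:tau} gives $\|\tau^\pm(\lx)\|=o(t)$, which is at most $t/2$ for small $t$.
\end{proof}

\section{The certificate implies Brouwer's theorem}\label{app:converse}
This appendix supports the comparison in Section~\ref{sec:compare} and is not used in the proof. We show that Theorem~\ref{th:main}(a) implies Brouwer's theorem, even if it is restricted to smooth $f$, $A=I$, superlinear bounds and $\tau^\pm(\lx)\le\lx^\pm$.

First let $g:\Real^n\to[-1,1]^n$ be smooth and constant near the origin. Take $f(x)=x-g(x)$, $x^\star=0$ and $M=R=A=I$. Then $J_\star=B=I$, $C=-I$ and $\delta_2f(x)=g(0)-g(x)$. Let $\delta_2f^\pm(\lx)$ be the componentwise maxima of $\pm\delta_2f$ on $\Acal(\lx)$. These bounds vanish for small $\lx$ and never exceed $2$. For $\lx^\pm=3\cdot\mathbf 1$ and $\ud=g(0)$ we have
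\[
 \pm B\ud\le\mathbf 1\le\lx^\pm-\tau^\pm(\lx).
\]
So \eqref{eq:system}, which here reads $x=g(x)$, has a solution.

Next let $g:\Real^n\to[-1,1]^n$ be only continuous. Replace each argument $x_i$ by $\operatorname{sign}(x_i)\max\{|x_i|-\eta,0\}$, and convolve the result with a smooth probability density supported in $\|x\|\le\eta/2$. This gives maps of the kind just treated, which converge to $g$ uniformly on $[-1,1]^n$ as $\eta\to0$. Their fixed points lie in that cube, and any limit point of them as $\eta\to0$ is fixed by $g$.

Finally, a nonempty compact convex set can be scaled into $[-1,1]^n$. A continuous self-map of it, composed with the Euclidean projection onto the set, is such a map $g$ and has the same fixed points.

\end{document}
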